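# All first-order atoms of dependency have short definitions in propositional team logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional team logic with Boolean negation defines the standard atoms of dependency by formulas of polynomial length, but each known formula is tailored to its atom. We prove that every first-order definable atom has a polynomial translation, and so does every atom decidable in DLOGTIME-uniform $\mathrm{ACC}^0$. The formulas use no new propositions and work with both lax and strict splitting. The degree of the polynomial and the nesting depth of Boolean negation depend only on the atom. We obtain such formulas also for the binary digits of the cardinality of a team, and hence for parity. In contrast, Boolean combinations of existential formulas need exponential length for parity and for a first-order atom. Our upper bound implies that a superpolynomial lower bound in the full logic for any atom in NP would separate NP from uniform $\mathrm{ACC}^0$.

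## 1. Introduction

In team semantics, which goes back to Hodges [Hod97], a formula describes a set of assignments, called a *team*. This makes it possible to state how variables relate to each other. The best known such statements are the atoms of dependence [Vää07], independence [GV13], inclusion and exclusion [Gal12]. They are instances of *generalized atoms* [Kuu15], which assert that the relation formed by certain columns of the team belongs to a fixed class. The class is usually first-order definable, as it is for all embedded dependencies of database theory.

Propositional team logic can express every property of teams [YV17]. Similarly, first-order definable atoms add no expressive power to modal team logic [KMSV15]. These results give no polynomial bound on the length of the defining formulas. They leave open whether an atom is a mere abbreviation or makes the logic exponentially more succinct.

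This question has been studied one atom at a time. Hella et al. [HLSV14] proved an exponential lower bound for dependence in modal logic with Boolean disjunction. Their notion of dimension was developed further in [HLV24], and Häggblom, Hirvonen and Väänänen [HHV25] used it to bound the cost of lowering the arity of propositional atoms. The closest work to ours is that of Lück and Vilander [LV19]. They showed that five standard atoms need exponential length in the *existential fragment*, where Boolean negation occurs only in literals. With unrestricted negation they found a polynomial formula for each of the five, the case of dependence being known before (see [HKVV18]). They also defined parity in polynomial length, using strict splitting and linearly many nested negations. Their classification has no polynomial bound for parity with lax splitting.

A general translation faces a basic obstacle. A propositional formula has no variables that range over assignments, and it can change the team only by deleting from it. To remember a choice it must delete assignments, and afterwards it cannot tell which ones were present. Subteams have been used as memory in hardness proofs [Mül14, HKVV18, Lüc18], but a reduction may construct the team or add propositions. A translation has to be correct on every team as it is given.

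We overcome the obstacle with a communication protocol. The team is hashed into polynomially many blocks. The subformulas for the $i$th block use that block as memory and run a computation on all the other blocks. They thus act as the $i$th player of a simultaneous number-on-the-forehead protocol (see [BGKL03]), and the Boolean connectives above them act as the referee. The protocol is derived from the representation of $\mathrm{ACC}^0$ by polynomials of low degree [Yao90, BT94, AG94], whose relevance to multiparty communication was observed by Håstad and Goldmann [HG91]. The complexity-theoretic tools are classical, and we credit them where they are used. Our contribution is to carry them out inside an arbitrary team.

| Property | Boolean combinations of existential formulas | Full logic, lax or strict, bounded negation depth |
|---|---|---|
| Dependence, independence, inclusion, exclusion, unary anonymity | poly [LV19] | poly [LV19] |
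| Parity | **exp** | **poly** |
| Partial independence $\triangleright$ | **exp** | **poly** |
| Any fixed first-order atom | **exp for some** | **poly** |
| Any fixed atom in uniform $\mathrm{ACC}^0$ | **exp for some** | **poly** |

*Table 1. "exp" is a lower bound and "poly" an upper bound. Bold entries are proved here.*

**Contribution.** Section 2 fixes the logics. In Section 3 we show that negating an existential formula, the main device of [LV19], cannot handle all first-order atoms.

Section 4 contains the main result. We translate every first-order formula of bounded quantifier rank about the team, in polynomial time, into full propositional team logic. The formula may contain modular counting quantifiers with bounded moduli, and the translation can also count its satisfying tuples. From this we derive polynomial translations of all atoms in uniform $\mathrm{ACC}^0$. We show that the bound on the rank cannot be dropped unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Finally, we transfer the translations to modal team logic.

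## 2. Preliminaries

We identify assignments to $p_1,\dots,p_n$ with strings in $\{0,1\}^n$. A *team* is a set $T\subseteq\{0,1\}^n$.

**Definition 2.1 (Formulas).** The *literals* are $\top,\bot,p_i,\neg p_i$, and these four preceded by ${\sim}$. Every team satisfies $\top$, and only the empty team satisfies $\bot$. A team satisfies $p_i$ (resp. $\neg p_i$) if all its members have $i$th bit $1$ (resp. $0$). The connectives ${\sim}$, $\wedge$ and $\sqcup$ are Boolean negation, conjunction and disjunction. For the *lax splitting* $\vee$,
$$T\models\varphi\vee\psi\iff T=S\cup U\text{ for some }S\models\varphi\text{ and }U\models\psi .$$
The *strict splitting* $\dot\vee$ also requires $S\cap U=\emptyset$.

The *negation depth* of a formula is the nesting depth of ${\sim}$, not counting occurrences in literals. Formulas of negation depth $0$ are *existential*. The *full logic* has no restriction on negation. In it, $\sqcup$ can be eliminated at linear cost, but we keep $\sqcup$ primitive when measuring negation depth.

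A formula is *purely propositional* if it is built from $\top,\bot,p_i,\neg p_i$ by $\wedge$ and $\vee$. Such formulas are denoted $\alpha,\beta,\gamma,\delta$. They hold in a team iff they hold classically in each member. We write $\neg\alpha$ for the negation normal form of the classical negation of $\alpha$, and put
$$T_\alpha:=\{s\in T: s\models\alpha\},\qquad T(\vec\alpha):=\{s(\vec\alpha):s\in T\},\qquad \mathsf E\alpha:=\top\vee({\sim}\bot\wedge\alpha).$$
Thus $\mathsf E\alpha$ says that $T_\alpha\ne\emptyset$, and $\neg\alpha$ says that $T_\alpha=\emptyset$. Both formulas are existential. Note that
$$T\models\alpha\vee\varphi\iff S\models\varphi\text{ for some }S\text{ with }T_{\neg\alpha}\subseteq S\subseteq T. \tag{1}$$

**Definition 2.2.** A formula is *simple* if it is built from literals by ${\sim},\wedge,\sqcup$ and splittings $\alpha\vee\varphi$ with $\alpha$ purely propositional.

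Let $\varphi[\vec\alpha]$ result from $\varphi$ by replacing $p_i,\neg p_i,{\sim}p_i,{\sim}\neg p_i$ with $\alpha_i,\neg\alpha_i,\mathsf E\neg\alpha_i,\mathsf E\alpha_i$, respectively. This preserves simplicity and negation depth.

**Proposition 2.3.** *Let $\varphi$ be simple.*

1. *Replacing every $\vee$ in $\varphi$ by $\dot\vee$ gives an equivalent formula.*
2. *$T\models\varphi[\vec\alpha]$ iff $T(\vec\alpha)\models\varphi$.*

*Proof.* Both claims follow by induction, and only splittings $\beta\vee\psi$ need an argument. For the first, (1) also holds for $\dot\vee$, by the split $(T\setminus S,S)$. For the second, the map $S\mapsto S(\vec\alpha)$ sends the teams between $T_{\neg\beta[\vec\alpha]}$ and $T$ onto the teams between $T(\vec\alpha)_{\neg\beta}$ and $T(\vec\alpha)$. Now apply (1). ∎

All formulas in our upper bounds are simple, so they serve for both kinds of splitting.

**Definition 2.4 (Atoms).** A $k$-ary *atom* is a class $\mathcal Q$ of finite $k$-ary relations that is closed under injective renaming of elements. For tuples $\vec\alpha_1,\dots,\vec\alpha_k$ of a common length,
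$$T\models\mathcal Q(\vec\alpha_1,\dots,\vec\alpha_k)\iff\{(s(\vec\alpha_1),\dots,s(\vec\alpha_k)):s\in T\}\in\mathcal Q .$$
The atom is *first-order* if it is defined by a first-order sentence whose quantifiers range over the elements occurring in the relation. It is *in a complexity class* if membership of $R\subseteq(\{0,1\}^\mu)^k$ in $\mathcal Q$ is decidable in that class from the truth table of $R$, a string of length $2^{k\mu}$.

Shorter argument tuples can be padded with $\bot$. "Uniform" always means DLOGTIME-uniform. Every first-order atom is in uniform $\mathrm{AC}^0$, and hence in uniform $\mathrm{ACC}^0$ [BIS90].

We also need a classical language for speaking about teams.

**Definition 2.5.** An $\mathrm{FO[MOD]}$-*formula* with parameters $n\ge1$ and $\lambda\ge0$ has *team variables*, ranging over $T\subseteq\{0,1\}^n$, and *auxiliary variables*, ranging over $\{0,1\}^\lambda$. Its atomic formulas are $\top$ and $x[i]$, which says that the $i$th bit of $x$ is $1$. It may use $\neg$, $\wedge$, $\exists y$, and quantifiers $\exists^{t\bmod m}y$ for primes $m$, which say that the number of witnesses is congruent to $t$ modulo $m$.

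Let $\xi(x_1,\dots,x_k)$ be such a formula, whose free variables are team variables. It has *rank at most $q$* if $k$ plus its quantifier rank is at most $q$, and all its moduli are at most $q$. We write $\#\xi(T)$ for the number of tuples in $T^k$ that satisfy $\xi$. For a sentence this is its truth value.

Equality and order of variables have quantifier-free definitions of polynomial length. We use two further standard facts.

**Arithmetic.** Each output bit of iterated addition, comparison, and division with remainder of binary integers has a Boolean formula of polynomial length, constructible in polynomial time. For division this is due to Beame, Cook and Hoover [BCH86]. The same then holds for compositions of boundedly many such operations. We can put a Boolean formula into negation normal form and substitute team formulas for its literals, reading its connectives as $\wedge$ and $\sqcup$. This adds nothing to the negation depth.

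**Hashing.** The field $\mathbb F=\mathbb F_{2^\kappa}$ can be constructed in time polynomial in $\kappa$ [Sho90]. For $a\in\mathbb F$ and $x\in\{0,1\}^n$, let
$$h_a(x):=\sum_{i=1}^n x_ia^{i-1}.$$
Distinct $x,y$ satisfy $h_a(x)=h_a(y)$ for fewer than $n$ values of $a$. The map $h_a$ is $\mathbb F_2$-linear. Each fibre of a linear map is defined by a conjunction of parity conditions, hence by a purely propositional formula of polynomial length.

## 3. Exponential lower bounds for Boolean combinations

Changing the first quantifier in the definition of independence gives a first-order atom that we call *partial independence*:
$$T\models\vec\alpha\triangleright\vec\beta\iff\exists s\in T\ \forall s'\in T\ \exists s''\in T:\ s''(\vec\alpha)=s(\vec\alpha)\text{ and }s''(\vec\beta)=s'(\vec\beta).$$

**Theorem 3.1.** *Let $\varphi$ be a Boolean combination of existential formulas, in which both splittings may occur.*

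1. *If $\varphi$ defines the parity of teams $T\subseteq\{0,1\}^n$, then its length is at least $2^{n-1}$.*
2. *If $\varphi$ defines $p_1\cdots p_n\triangleright p_{n+1}\cdots p_{2n}$, then its length is greater than $2^{n/2-1}$.*

The proof combines a variant of the density bound of [LV19] with counting alternations along a chain, as in Markov's work on negations [Mar58].

**Lemma 3.2.** *Let $\psi$ be existential with $w$ occurrences of literals, and let $T\models\psi$. There is $C\subseteq T$ with $|C|\le w$ such that every $S$ with $C\subseteq S\subseteq T$ satisfies $\psi$.*

*Proof.* By induction. A literal without ${\sim}$ needs $C=\emptyset$, and a true literal with ${\sim}$ needs one witness. For $\wedge$ take the union of the two sets, and for $\sqcup$ take the set of a true disjunct. Suppose a splitting holds via $(T_1,T_2)$, with sets $C_1\subseteq T_1$ and $C_2\subseteq T_2$. Put $C=C_1\cup C_2$. Then $(S\cap T_1,S\cap T_2)$ is a suitable split of $S$, and it is strict if $(T_1,T_2)$ is. ∎

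*Proof of Theorem 3.1.* Let $\varphi$ be built from existential formulas $\psi_1,\dots,\psi_t$ that have $w\ge t$ occurrences of literals in total. We shrink a team step by step. When some $\psi_i$ is true for the first time, we *protect* the set given by Lemma 3.2. Protected assignments are never deleted, so $\psi_i$ stays true. Hence at most $w$ assignments are ever protected, and the truth value of $\varphi$ changes at most $w$ times.

For parity, start with the full team and delete unprotected assignments one at a time. If $2^n\ge2w+1$, this can be done $w+1$ times, a contradiction.

For $\triangleright$, view a team as a set of cells in a $2^n\times2^n$ grid. The atom says that some nonempty row meets every nonempty column. Suppose $2w(w+1)\le2^n$. Start with a full subgrid with rows $0,\dots,w$ and with $2w$ groups of $w+1$ columns each. The atom is true there. Perform the following round $w$ times.

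- Choose an unused group $c_0,\dots,c_w$ without protected cells. One exists, since fewer than $w$ groups have been used and at most $w$ contain protected cells. Delete the cells $(i,c_i)$ for all $i$. Each row now misses a nonempty column, so the atom is false.
- After updating the protected set, empty every column of this group that has no protected cell. Now each nonempty incomplete column misses exactly one cell and contains a protected cell. There are at most $w$ such columns and $w+1$ rows, so the atom is true.

This gives $2w$ changes, a contradiction. Hence $2^n<2w(w+1)\le4w^2$. ∎

## 4. Polynomial upper bounds for team properties

We state the two main theorems first and then prove them through a sequence of lemmas. In algorithms, $n$ and $\lambda$ are given in unary. For an $\mathrm{FO[MOD]}$-formula $\xi$, let $N:=n+\lambda+|\xi|$.

**Theorem 4.1.** *For every $q$ there are a constant $d$ and a polynomial-time algorithm with the following property. Given an $\mathrm{FO[MOD]}$-formula $\xi$ of rank at most $q$ and a position $j$, it outputs a simple formula $\varphi$ over $p_1,\dots,p_n$ of negation depth at most $d$ such that*
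$$T\models\varphi\iff\text{bit $j$ of }\#\xi(T)\text{ is }1$$
*for every team $T$ with $2^\lambda\le(N+|T|)^q$. In particular, if $\lambda=0$, the equivalence holds for every team.*

**Theorem 4.2.** *Let $\mathcal Q$ be an atom in uniform $\mathrm{ACC}^0$, for example any first-order atom. Then $\mathcal Q(\vec\alpha_1,\dots,\vec\alpha_k)$ can be translated in polynomial time into an equivalent simple formula that has no new propositions and whose negation depth is bounded in terms of $\mathcal Q$ alone.*

Most of our lemmas produce formulas that are *sound* for a condition: every team that satisfies the formula meets the condition. The converse will hold only for certain teams. Sound formulas can be joined by $\sqcup$, so we may try every hash function from a short list without testing which one is good.

### 4.1. Small teams

**Lemma 4.3.** *Fix $q$. Given $\xi$ of rank at most $q$, a number $K\ge2^\lambda$ in unary, a position $j$ and a bit $b$, one can compute in polynomial time a simple existential formula that is sound for "bit $j$ of $\#\xi(T)$ is $b$". The converse holds for all teams with $|T|\le K$.*

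*Proof.* Take a binary field with $nK^2<|\mathbb F|\le2nK^2$. Fix $a\in\mathbb F$, and let $\gamma_u$ define $h_a^{-1}(u)$. The formula
$$\iota_a:=\bigwedge_{u\in\mathbb F}\ \bigwedge_{i=1}^n\big((\neg\gamma_u\vee p_i)\sqcup(\neg\gamma_u\vee\neg p_i)\big)$$
says that $h_a$ is injective on $T$. In that case $T$ is described by the truth values of $\mathsf E\gamma_u$ and $\mathsf E(\gamma_u\wedge p_i)$. These tell whether $T$ has a member with hash value $u$, and what its bits are.

Expand $\xi$ into a Boolean formula in these truth values. A team variable runs through the $u$ with $\mathsf E\gamma_u$, and an auxiliary variable runs through its at most $K$ values. Existential quantifiers become disjunctions. Modular quantifiers and the final count use iterated addition. Each of the at most $q$ levels multiplies the length by a polynomial in $|\mathbb F|$.

Both $\mathsf E\alpha$ and its negation $\neg\alpha$ are existential. We therefore obtain a simple existential formula $\theta_a$ that is correct whenever $\iota_a$ holds. Take $\bigsqcup_a(\iota_a\wedge\theta_a)$. If $|T|\le K$, fewer than $nK^2$ values of $a$ cause a collision on $T$, so some $\iota_a$ holds. ∎

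### 4.2. Subteams as memory

We consider deterministic Turing machines with an oracle $D\subseteq\{0,1\}^n$, which may ask whether $D$ meets a given interval. By binary search, such a machine can find the next element of $D$ in time polynomial in $n$. Configurations include the input and are coded as bit strings in the usual way.

**Lemma 4.4.** *Fix an oracle machine and an integer $c\ge1$. There are a constant $d$, a polynomial $W_0$ and a polynomial-time algorithm as follows. The algorithm receives a word $w$, a number $\sigma\ge n+|w|$ in unary, and pairwise inconsistent purely propositional formulas $\delta,\gamma_1,\dots,\gamma_W$ with $W\ge W_0(\sigma)$. It outputs a simple formula of negation depth at most $d$ that is sound for "the machine accepts $w$ with oracle $T_\delta$". The converse holds whenever*

- *the run has at most $|T|^c$ steps, and its configurations fit into $\sigma$ bits;*
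- *$|T|\ge(3\sigma)^{16}$; and*
- *$|T_{\gamma_i}|\ge|T|^{1/2}$ for all $i$.*

*Proof.* We first simulate quantifiers over bits and sets, and then use them to describe the run.

*Step 1: quantifiers.* Consider a classical language with bit variables $u$, set variables $X$, atomic formulas $u$, $X(u_1,\dots,u_n)$ and $D(u_1,\dots,u_n)$, Boolean connectives, and existential quantifiers of both kinds. Assume that no variable is bound twice, and assign to each variable $v$ its own formula $\gamma_v$ from the list. Over a team $T$, interpret $D$ as $T_\delta$, and let $X$ range over the subsets of $T_{\gamma_X}$.

Define a translation $\theta\mapsto\theta^*$ that maps the Boolean connectives to ${\sim},\wedge,\sqcup$ and satisfies
$$u^*:=\mathsf E\gamma_u,\qquad(\neg u)^*:=\neg\gamma_u,\qquad(\exists v\,\theta)^*:=\gamma_v\vee\theta^*,$$
$$X(\vec u)^*:=\gamma_X\vee\Big(\mathsf E\gamma_X\wedge\bigwedge_{i=1}^n\Big[\big(\mathsf E\gamma_{u_i}\wedge(\neg\gamma_X\vee p_i)\big)\sqcup\big(\neg\gamma_{u_i}\wedge(\neg\gamma_X\vee\neg p_i)\big)\Big]\Big).$$
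Translate $D(\vec u)$ in the same way, with $\delta$ in place of $\gamma_X$.

Suppose that all $T_{\gamma_i}$ are nonempty. Say that $S\subseteq T$ *represents* a valuation $I$ of a set $V$ of variables if

- $S$ agrees with $T$ outside the sets $T_{\gamma_v}$ with $v\in V$;
- $S_{\gamma_X}=I(X)$ for every set variable $X\in V$; and
- $S_{\gamma_u}\ne\emptyset\iff I(u)=1$ for every bit variable $u\in V$.

We claim that then $S\models\theta^*$ iff $\theta$ is true under $I$, provided that $V$ contains the free variables of $\theta$ and none of its bound variables.

The proof is by induction. By (1), the formula $\gamma_v\vee\theta^*$ replaces the still untouched set $T_{\gamma_v}$ by an arbitrary subset and changes nothing else. The resulting teams represent exactly the extensions of $I$ to $v$. Again by (1), $X(\vec u)^*$ says that some nonempty subset of $S_{\gamma_X}$ consists only of the string $I(\vec u)$, that is, $I(\vec u)\in I(X)$. The same argument applies to $D$, and the remaining cases are immediate.

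*Step 2: the run.* We follow the method of Nepomnjaščiĭ [Nep70]. Bold letters denote tuples of $\sigma$ bit variables. Let $R_0(\mathbf c,\mathbf c')$ say that $\mathbf c'$ equals $\mathbf c$ or is its successor configuration. This takes polynomial length, since a step is a local change and an oracle answer has the form $\exists\vec y\,(D(\vec y)\wedge\vec y\text{ lies in the queried interval})$.

Let $A$ be an $n\times n$ matrix of bit variables. Let $b,t,i,i',y$ be $n$-tuples of bit variables, also read as numbers, and let $X_1,\dots,X_\sigma$ be set variables. With $Ay+b$ computed over $\mathbb F_2$, define
$$\mathrm{At}(i,\mathbf d):=\bigwedge_{e=1}^\sigma\big(d_e\leftrightarrow\exists y\,(X_e(y)\wedge Ay+b=i)\big).$$
For given $A,b,\vec X$ and $i$, exactly one string $\mathbf d=\mathbf d(i)$ satisfies this formula. Using fresh bound variables throughout, put
$$\begin{aligned}R_{j+1}(\mathbf c,\mathbf c'):=\exists A\,b\,t\,\vec X\,\Big(&\mathrm{At}(0,\mathbf c)\wedge\mathrm{At}(t,\mathbf c')\wedge\neg\exists i\,i'\,\mathbf d\,\mathbf d'\,\big(i<t\wedge i'=i+1\\&\wedge\mathrm{At}(i,\mathbf d)\wedge\mathrm{At}(i',\mathbf d')\wedge\neg R_j(\mathbf d,\mathbf d')\big)\Big).\end{aligned}$$
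Let $\theta$ say that $R_{16c}$ holds between the initial configuration and some accepting one. Write all conditions on bits alone in negation normal form. Then $\theta$ has length polynomial in $\sigma$, which determines $W_0$, and $\theta^*$ has bounded negation depth. The output is $\theta^*\wedge\bigwedge_i\mathsf E\gamma_i$.

By induction on $j$, if $\mathbf c$ is a configuration and $R_j(\mathbf c,\mathbf c')$ holds, then $\mathbf c'$ is reachable from $\mathbf c$. This proves soundness.

For the converse, let $M=|T|$, and let $\mu$ be the largest integer with $\sigma4^\mu<M^{1/2}$. Then $\mu\le n$ and $2^\mu\ge M^{1/8}/2$. Since $M^{1/16}\ge3$, it follows that $2^\mu-1\ge M^{1/16}$.

A random affine map $G:\{0,1\}^n\to\{0,1\}^\mu$ has pairwise independent uniform values. By Chebyshev's inequality, it misses a given value on a set $C$ with probability at most $2^\mu/|C|$. By the union bound, some $G$ is onto on each of the $\sigma$ sets $T_{\gamma_{X_e}}$, because $\sigma4^\mu/M^{1/2}<1$. Choose $A,b$ with $Ay+b=G(y)$, padded with leading zeros. Any sequence $\mathbf d(0),\dots,\mathbf d(t)$ with $t<2^\mu$ is then stored by
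$$X_e=\{y\in T_{\gamma_{X_e}}:G(y)\le t\text{ and bit $e$ of }\mathbf d(G(y))\text{ is }1\}.$$
By induction, $R_j$ holds between any configuration of the run and one at most $(2^\mu-1)^j$ steps later. For $j=16c$ this covers $M^c$ steps. ∎

Every large team has enough memory of this kind. The next lemma is a form of the leftover hash lemma [ILL89].

**Lemma 4.5.** *Given $n$ and a power of two $L$ in unary, one can compute in polynomial time a list of linear maps $H:\{0,1\}^n\to\{0,1\}^{\log L}$ with the following property. For every team $T$ with $|T|\ge8L^2$, some $H$ in the list has at least $|T|^{1/2}$ members of $T$ in each fibre.*

*Proof.* Take the least binary field with $|\mathbb F|\ge8nL^2$. For $a,b\in\mathbb F$, let $H_{a,b}(x)$ consist of the first $\log L$ bits of $b\cdot h_a(x)$. For random $a,b$, two distinct strings collide with probability at most $1/L+1/(8L^2)$.

Let $M=|T|$, and let $M_u$ be the number of members of $T$ in the fibre of $u$. Then
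$$\mathbb E\sum_u\Big(M_u-\frac ML\Big)^2=\mathbb E\sum_uM_u^2-\frac{M^2}L\le M+\frac{M^2}{8L^2}\le\frac{M^2}{4L^2}.$$
So for some $a,b$, every $M_u$ is at least $M/(2L)\ge M^{1/2}$. ∎

### 4.3. Large teams

Lemma 4.4 gives access to only a part of the team. We now show that for a polynomial of low degree, several such partial views determine its value on the whole team.

*Terms* are built from integer constants and *basic bits* by $+$, $\times$ and summation $\sum_y$. A basic bit is a Boolean circuit applied to the bits of some variables. A variable is either a team variable with $n$ bits or an auxiliary variable with a declared number of bits. The *size* $|F|$ of a term counts its operations, the lengths of its binary constants and circuits, and the number of bits of the variable in each summation. Its *depth* is the nesting depth of summations.

Terms are evaluated relative to weights $z=(z_s)_{s\in\{0,1\}^n}$. For a team variable $y$, the term $\sum_yG$ denotes $\sum_{s\in\{0,1\}^n}z_s\,G(s)$. Sums over auxiliary variables are unweighted. A closed term thus denotes an integer polynomial $F(z)$. We write $F(T)$ for its value at the characteristic vector $\chi_T$. By induction,
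$$\deg F\le|F|\qquad\text{and}\qquad\operatorname{abs}F(T)\le2^{|F|},\tag{2}$$
where $\operatorname{abs}$ denotes absolute value.

**Lemma 4.6.** *For every $c\ge1$ there are a constant $d$ and a polynomial-time algorithm as follows. The algorithm receives $n$, a closed term $F$ of depth at most $c$, and a Boolean formula $B$ in the bits of a signed integer. It outputs a simple formula of negation depth at most $d$ that is sound for "$F(T)$ satisfies $B$". The converse holds whenever $|T|\ge(n+|F|)^d$ and each auxiliary variable of $F$ has at most $|T|^c$ values.*

*Proof.* Let $r$ be the least power of two above $|F|$. Take the least prime above $r$, and let $P$ be its least power above $2^{|F|+1}$. Then $P$ has $O(|F|)$ bits, and $1,\dots,r$ are invertible modulo $P$.

*The protocol.* Consider any linear map $\mathrm{bl}:\{0,1\}^n\to\{0,1\}^{\log r}$, and identify its codomain with $\{1,\dots,r\}$. Call its fibres *blocks*, and let $\beta_i$ define block $i$. As in Beaver and Feigenbaum [BF90], we restrict $F$ to a line. Working modulo $P$, put
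$$z_s(t):=\chi_T(s)\,\big(1-t\cdot\mathrm{bl}(s)^{-1}\big),\qquad f(t):=F(z(t)).$$
The polynomial $f$ has degree less than $r$, so its $r$th finite difference vanishes. Therefore
$$F(T)\equiv f(0)\equiv\sum_{i=1}^rv_i\pmod P,\qquad\text{where }v_i:=(-1)^{i-1}\binom ri f(i)\bmod P.\tag{3}$$
The weights $z(i)$ vanish on block $i$. Hence $v_i$ depends only on $T_{\neg\beta_i}$, and block $i$ is free to serve as memory.

*The players.* One fixed machine with oracle $T_{\neg\beta_i}$ decides whether bit $j$ of $v_i$ equals $b$. Its input consists of $n,F,r,P,i,j,b$ and the matrix of $\mathrm{bl}$. It evaluates $F$ recursively modulo $P$, letting each team variable run through the oracle.

Its configurations fit into $\sigma$ bits, for some $\sigma$ polynomial in $n+|F|$. Under the hypotheses for the converse, it takes at most
$$\mathrm{poly}(n+|F|)\cdot(|T|+|T|^c)^c\le|T|^{c^2+1}$$
steps, if $d$ is large enough.

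Take $W_0$ from Lemma 4.4 for this machine and the exponent $c^2+1$. Let $W$ be the least power of two with $W\ge W_0(\sigma)$, and apply Lemma 4.5 with $L=rW$. For each $H$ in the list, let $\mathrm{bl}$ consist of the first $\log r$ bits of $H$. Then every block is a union of $W$ fibres of $H$. Apply Lemma 4.4 with $\delta=\neg\beta_i$, and with the formulas that define the fibres inside block $i$ as $\gamma_1,\dots,\gamma_W$. This gives a formula $\psi^H_{i,j,b}$ that is sound for "bit $j$ of $v_i$ is $b$".

*The referee.* By (2) and (3), $F(T)$ is the residue of $\sum_iv_i$ modulo $P$ of least absolute value. So "$F(T)$ satisfies $B$" is expressed by a Boolean formula of polynomial length in the bits of $v_1,\dots,v_r$. Put that formula into negation normal form, and replace each literal by the corresponding $\psi^H_{i,j,b}$. Call the result $\varphi^H$, and output $\bigsqcup_H\varphi^H$.

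Each $\varphi^H$ is sound, because it is a monotone combination of sound formulas. For the converse, choose $d$ so large that $(n+|F|)^d\ge\max\{8L^2,(3\sigma)^{16}\}$. By Lemma 4.5, some $H$ has at least $|T|^{1/2}$ members of $T$ in every fibre. For this $H$, all formulas $\psi^H_{i,j,b}$ are exact by Lemma 4.4, and hence so is $\varphi^H$. ∎

### 4.4. From quantifiers to polynomials

The next lemma adapts the polynomial method of Razborov and Smolensky [Raz87, Smo87], together with the modulus amplification of Toda, Yao, and Beigel and Tarui [Tod91, Yao90, BT94]. Lemma 4.6 requires evaluation in time polynomial in the size of the team, which can be far smaller than $2^n$. We therefore use short random seeds, in the spirit of Naor and Naor [NN93], and we never expand a term into monomials.

**Lemma 4.7.** *For every $q$ there are a constant $c$ and a polynomial-time algorithm as follows. Given $\xi$ of rank at most $q$, a number $\ell\le n$ and a position $j$, it outputs a closed term $F$ of depth at most $c$ and a Boolean formula $B$. For every team with $|T|\le2^\ell$, the value $F(T)$ satisfies $B$ iff bit $j$ of $\#\xi(T)$ is $1$. Each auxiliary variable of $F$ has at most $(N2^{\ell+\lambda})^c$ values.*

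*Proof.* Let $U:=2^{\ell+\lambda}$, which bounds the range of every variable of $\xi$. Let $\kappa$ be least with $2^\kappa>6N^2U^{2q+2}$, and let $\mathbb F=\mathbb F_{2^\kappa}$. Note that $\kappa=O(N)$.

*Step 1: detecting nonempty sets.* For a *seed* $\rho=(a,b)\in\mathbb F^2$ and a string $y$, let $g(\rho,y):=(b+h_a(y))^{-1}$, where $0^{-1}:=0$. Its bits $g_1,\dots,g_\kappa$ have circuits of polynomial size.

Let $Y$ be a nonempty set of at most $U$ strings, all of length $n$ or all of length $\lambda$. We claim that
$$\Pr_\rho\Big[\sum_{y\in Y}g(\rho,y)=0\Big]\le3NU^2/2^\kappa.\tag{4}$$
Indeed, $h_a$ is injective on $Y$ for all but at most $NU^2$ values of $a$. If it is injective, then $f(X)=\prod_{y\in Y}(X+h_a(y))$ has simple roots, so its derivative $f'$ is nonzero. For all but at most $2U$ values of $b$ we have $f(b)f'(b)\ne0$, and then the sum equals $f'(b)/f(b)\ne0$.

*Step 2: a term with tests.* Temporarily allow *tests* $[G]_m$ in terms, for primes $m\le q$. A test has value $0$ if $m$ divides the value of $G$, and value $1$ otherwise. Terms with tests are evaluated only at $\chi_T$, and the bound on their values in (2) remains true. Translate the subformulas of $\xi$ as follows:
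$$\langle\top\rangle:=1,\qquad\langle x[i]\rangle:=x_i,\qquad\langle\neg\theta\rangle:=1-\langle\theta\rangle,\qquad\langle\theta\wedge\eta\rangle:=\langle\theta\rangle\langle\eta\rangle,$$
$$\langle\exists^{t\bmod m}y\,\theta\rangle:=1-\Big[\sum_y\langle\theta\rangle-t\Big]_m,\qquad\langle\exists y\,\theta\rangle:=1-\prod_{i=1}^\kappa\Big(1-\Big[\sum_yg_i(\rho,y)\langle\theta\rangle\Big]_2\Big).$$
These terms have values in $\{0,1\}$. Since the rank is bounded, they have polynomial size.

Fix $T$ with $|T|\le2^\ell$. Call $\rho$ *good* if $\sum_{y\in Y}g(\rho,y)\ne0$ whenever $Y$ is the nonempty set of witnesses of a subformula $\exists y\,\theta$ under some values of its free variables. For a good seed, induction shows that every $\langle\theta\rangle$ is the truth value of $\theta$.

There are at most $NU^q$ such sets $Y$. By (4), the fraction of bad seeds is at most $3N^2U^{q+2}/2^\kappa<1/(2U^q)$. Put
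$$F_0:=\sum_\rho\sum_{x_1}\cdots\sum_{x_k}\langle\xi\rangle,$$
where $\rho$ is an auxiliary variable with $2\kappa$ bits. For every seed the inner sum lies between $0$ and $U^q$, and for a good seed it equals $\#\xi(T)$. Hence $F_0(T)/4^\kappa$ differs from $\#\xi(T)$ by less than $1/2$.

*Step 3: removing the tests.* The *height* of a test is the nesting depth of tests in it, including itself. All heights in $F_0$ are at most $q$. We perform one round for each $h=q,\dots,1$ and, within that, for each prime $m\le q$.

Let $E$ be the term at the start of a round. It has no tests of height above $h$. Put $e:=|E|+2$, and obtain $E'$ by replacing every test $[G]_m$ of height $h$ with
$$1-\big(1-G^{(m-1)e}\big)^e,$$
written out as a product. If $m$ divides $G$, this expression is congruent to $0$ modulo $m^e$. Otherwise Fermat's little theorem shows that it is congruent to $1$ modulo $m^e$.

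The replaced tests lie inside no other test, so only sums and products are applied to them. Therefore $E'(T)\equiv E(T)\pmod{m^e}$. By (2), $E(T)$ is the residue of $E'(T)$ modulo $m^e$ of least absolute value. Moreover, $|E'|=O(|E|^3)$, the depth is unchanged, and copied tests keep their heights.

After at most $q^2$ rounds we reach a term $F$ without tests, of polynomial size and depth at most $q+1$. The formula $B$ recovers $F_0(T)$ from $F(T)$ by the at most $q^2$ modular reductions, in reverse order. It then divides by $4^\kappa$, rounds to the nearest integer, and selects bit $j$. This is a bounded composition of arithmetic operations, so $B$ has polynomial length. The auxiliary variables have $2^\lambda$ or $4^\kappa$ values, as required. ∎

### 4.5. Upper bounds for the atoms of dependency

*Proof of Theorem 4.1.* We first define the cardinality of the team. Apply Lemma 4.6 to the term $\sum_x1$. Apply Lemma 4.3 to the formula $\xi(x)=\top$, with $\lambda=0$ and with $K$ equal to the threshold from Lemma 4.6. The Boolean disjunction of the two outputs defines "bit $j$ of $|T|$ is $b$" on all teams. So for each $\ell\le n$ we obtain a formula $\mathrm{size}_\ell$ saying that $\ell$ is the least natural number with $|T|\le2^\ell$.

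Now let $\xi$ be given, and call $T$ *admissible* if $2^\lambda\le(N+|T|)^q$. For each $\ell\le n$, Lemma 4.7 provides $F_\ell$ and $B_\ell$. If $T$ is admissible, satisfies $\mathrm{size}_\ell$ and has at least $N$ members, then $N2^{\ell+\lambda}\le|T|^{2q+3}$. Each auxiliary variable of $F_\ell$ then has at most $|T|^{c(2q+3)}$ values.

Apply Lemma 4.6 to $F_\ell$ and $B_\ell$ with the constant $c(2q+3)$, and call the output $\varphi_\ell$. Let $K$ be the maximum of $N$ and the resulting thresholds. The formula
$$\bigsqcup_{\ell\le n}(\mathrm{size}_\ell\wedge\varphi_\ell)$$
is sound for "bit $j$ of $\#\xi(T)$ is $1$". The converse holds for all admissible teams with $|T|\ge K$.

If $2^\lambda>(N+K)^q$, no smaller team is admissible, and we are done. Otherwise add as a further disjunct the formula of Lemma 4.3 for the bound $(N+K)^q$. ∎

*Proof of Theorem 4.2.* By Proposition 2.3, we may assume that the arguments are $n=kw$ distinct propositions. A member $x$ of $T$ is then a tuple $(x^1,\dots,x^k)$ of $w$-bit numbers, and we must define the condition $T\in\mathcal Q$.

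We use the theorem of Barrington, Immerman and Straubing [BIS90]. Every language in uniform $\mathrm{ACC}^0$ is defined by a first-order sentence with modular quantifiers over the positions of the input, using $<$, $\mathrm{BIT}$ and a predicate $X$ for the positions that hold $1$. Prime moduli suffice. Indeed, by the Chinese remainder theorem and Lucas' theorem, a count modulo a fixed integer is determined by the numbers of increasing tuples of witnesses of certain fixed lengths, taken modulo primes, and nested quantifiers can count tuples. Let $\zeta$ be such a sentence for the truth tables of $\mathcal Q$.

Suppose $T\models\mathrm{size}_\ell$. At most $V:=k2^\ell$ numbers occur in $T$, and the product of their positive differences is less than $2^{wV^2}$. Since $\mathrm{lcm}(1,\dots,2t)\ge\binom{2t}t\ge2^t$, some positive $a\le2wV^2$ does not divide this product. Reduction modulo $a$ is then injective on the numbers occurring in $T$.

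Let $\mu$ be least with $2^\mu>2wV^2$, and put $\lambda:=k\mu$. Let $\xi_\ell$ be the sentence
$$\exists a\,\Big(0<a<2^\mu\ \wedge\ \forall x\,\forall y\bigwedge_{i,j\le k}\big(x^i\equiv y^j\ (\mathrm{mod}\ a)\to x^i=y^j\big)\ \wedge\ \zeta'\Big).$$
Here $a$ is an auxiliary variable and $x,y$ are team variables. The formula $\zeta'$ is $\zeta$ with all variables made auxiliary, and with $X(u)$ replaced by
$$\exists x\ \big(u\text{ is the concatenation of the $\mu$-bit numbers }x^1\bmod a,\dots,x^k\bmod a\big).$$
All arithmetic conditions, including $<$ and $\mathrm{BIT}$, are quantifier-free formulas of length polynomial in $n$.

For any $a$ that meets the first two conditions, $\zeta'$ evaluates $\zeta$ on the truth table of an isomorphic copy of $T$. Hence $\xi_\ell$ is true iff $T\in\mathcal Q$. The rank of $\xi_\ell$ is bounded, and $2^\lambda$ is polynomial in $n+|T|$. So Theorem 4.1 applies with a $q$ that depends only on $\mathcal Q$, and yields a formula $\varphi_\ell$. The translation is $\bigsqcup_{\ell\le n}(\mathrm{size}_\ell\wedge\varphi_\ell)$. ∎

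### 4.6. Parity, counting, and limits

**Corollary 4.8.** *Each bit of $|T(\vec\alpha)|$ is defined by a simple formula of polynomial length, whose negation depth is bounded by an absolute constant. The same holds for $|T(\vec\alpha)|\le|T(\vec\beta)|$ and for comparisons of $|T(\vec\alpha)|$ with a given binary number. In particular, the parity of teams $T\subseteq\{0,1\}^n$ has a polynomial definition using only $\wedge$, ${\sim}$ and lax splitting.*

*Proof.* Apply Theorem 4.1 to $\xi(x)=\top$, substitute by Proposition 2.3, and combine the bits by Boolean formulas. For the last claim, eliminate $\sqcup$ by De Morgan's law. ∎

Together with Theorem 3.1, this shows that simple formulas of bounded negation depth are exponentially more succinct than Boolean combinations of existential formulas.

The upper bound also explains why the lower bound methods for the existential fragment are hard to extend to the full logic.

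**Corollary 4.9.** *If some atom in NP has no polynomial-length definitions in the full logic, with lax or with strict splitting, then NP is not contained in uniform $\mathrm{ACC}^0$.*

*Proof.* If NP were contained in uniform $\mathrm{ACC}^0$, Theorem 4.2 would apply to every atom in NP. ∎

This covers all atoms definable in existential second-order logic. To our knowledge, the separation in the conclusion is open.

Next, we show that Theorem 4.1 is unlikely to hold without the bound on the rank.

**Proposition 4.10.** *Suppose that every first-order sentence $\xi$ with team variables only is equivalent to a formula of the full logic of length polynomial in $n+|\xi|$. Then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* A language in PSPACE is defined on inputs $x\in\{0,1\}^{n-1}$ by a quantified Boolean formula of polynomial length with free variables $x_1,\dots,x_{n-1}$. Consider the team $T_x=\{x0,x1\}$. Replace each bound Boolean variable by a team variable $y$, reading $y[n]$ as its value, and replace each $x_i$ by $\exists y\,y[i]$. The resulting sentence holds in $T_x$ iff $x$ belongs to the language.

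A team formula $\varphi$ can be evaluated on $T_x$ by a circuit in $x$ of size $O(|\varphi|)$, which computes the value of every subformula on each of the four subteams. ∎

### 4.7. Modal team logic

Modal team logic MTL [Mül14] evaluates formulas on sets of worlds of a Kripke structure. It extends classical modal logic by ${\sim}$, and its connectives $\wedge$ and $\vee$ have the semantics above. A classical modal formula holds in a team iff it holds in each world of the team. Atoms are interpreted as in Definition 2.4, with classical modal formulas as arguments.

**Theorem 4.11.** *Fix finitely many atoms in uniform $\mathrm{ACC}^0$. Every formula of MTL extended by these atoms can be translated in polynomial time into an equivalent MTL-formula of no greater modal depth. Consequently, satisfiability, validity and model checking for the extension are polynomial-time equivalent to the corresponding problems for MTL, also for each fixed bound on the modal depth.*

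*Proof.* The proof of Proposition 2.3 uses only that the $\alpha_i$ are evaluated member by member. It therefore applies to classical modal formulas. Replace each atom by its translation from Theorem 4.2 with the arguments substituted, and eliminate $\sqcup$. Arguments contain no atoms, so these replacements do not nest. No modal operator is added outside the arguments. ∎

## 5. Conclusion

We proved that full propositional and modal team logic define every first-order atom, and every atom in uniform $\mathrm{ACC}^0$, in polynomial length. The short formulas known for particular atoms are thus instances of a general fact. It holds for both kinds of splitting and needs only boundedly many nested negations, whereas Boolean combinations of existential formulas can require exponential length.

The degrees of our polynomials are large, and we have not tried to optimize them. We do not know whether one bound on the negation depth suffices for all first-order atoms. We also do not know whether Theorem 4.1 extends to nested majority quantifiers, since our method permits exact counting only at the outermost level.
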